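# One-Bit Randomized Secondary Control of AC Microgrids With Wrap-Around Input Channels Under Measurable FDI Attacks of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing defenses against unbounded false data injection (FDI) on secondary control inputs cancel the attack, so their commands grow as fast as it does. This paper determines when bounded commands suffice if the corrupted input passes through a public, memoryless, bounded limiter. For a finite or countable command set and constant leader terms, resilient containment is possible exactly when, at every injected value, the commands can give the limiter output either sign with a uniform margin. Saturation never meets this condition. A wrap-around limiter meets it with one-bit commands. Under the condition, a fully distributed randomized strategy drives the containment error to zero almost surely for measurable attacks with no growth, continuity or integrability restriction. The attacker may observe the whole past and revise its plan finitely often on each bounded interval. Each inverter must read its own setpoint exactly and without delay, and irregular attacks can make the switching times accumulate. We prove that randomization, accumulating switches and the absence of delay are each necessary. For bounded Lipschitz plants on a finite horizon, the same construction matches, to any accuracy, every causal controller that is told the current attack value.

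**Index Terms.** AC microgrids, containment control, unbounded FDI attacks, bounded control, randomized feedback.

## I. Introduction

The secondary layer of an islanded AC microgrid moves the droop setpoints through integrators. An FDI attack on an input channel changes $\dot x=u$ into $\dot x=u+\mu$. A sequence of works has enlarged the class of signals $\mu$ considered. Ref. [2] treats unbounded attacks with bounded derivative, and Ref. [3] treats polynomial growth. Ref. [1] proposes an exponential adaptive gain to keep the errors ultimately bounded when $|\mu(t)|\le\gamma e^{\rho t}$. Recent work considers nonlinear DC microgrids [4] and output containment [5]. Funnel control [6] enforces prescribed error bounds by high gain.

Every defense on this channel obeys
$$\int_0^t u=x(t)-x(0)-\int_0^t\mu .$$
A bounded setpoint under the attack $e^{\rho t}$ therefore requires an exponentially growing command, and a controller with a finite output range eventually fails. Saturating the corrupted input limits the attacker's instantaneous effect [7], but a large injection then holds the input at its limit.

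In this paper, we ask which memoryless limiters make a bounded defense possible, and against which attacks. The limiter must fold its input, as integer overflow does. Once it does, no bound on the size or regularity of the attack is needed. The contributions are as follows.

- We give a fully distributed randomized strategy for every limiter with a positive margin, as defined in (5). It uses exact, undelayed readings of the local setpoint. The attack may be any measurable signal, revised finitely often on bounded intervals. Almost surely, each setpoint follows the nominal rate-limited protocol within a prescribed envelope. If the envelope vanishes and the leader terms converge, the containment error tends to zero (Theorem 1).
- We prove matching impossibility results. Global ultimate boundedness fails if the margin is not positive, if the strategy is deterministic, if its commands always have left limits, or if its feedback is delayed (Theorem 2).
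- For finite command sets and a slightly stronger margin condition, piecewise continuous attacks cause only finitely many switches on bounded intervals. The expected number grows at most linearly with the slope of the attack (Theorem 3).
- For bounded Lipschitz plants on a finite horizon, randomized state feedback approximates any causal controller that measures the attack. One feedback law serves all measurable attack signals. Its solutions exist but need not be unique (Theorem 4).

Several ingredients come from earlier work. Tomlinson–Harashima precoding [8], [9] uses a modulo receiver to cancel large interference with bounded power, provided the transmitter knows the interference. Periodic nonlinearities are used for unknown control directions in [10], [11]. Trying candidates until a monitor rejects them is the principle of switching adaptive control [12]. The benefit of randomization against a jammer is classical [13].

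The closest results belong to differential games. Kryazhimskii [14] and Gomoyunov and Serkov [15] show that feedback with memory can match controllers that know the current disturbance. They confine the disturbance to a compact subset of a Lebesgue space, and the required sampling step depends on that subset. An envelope such as $\gamma e^{\rho t}$ does not define a compact set. Our new ingredient is a random covering of time (Lemma 1), which removes the compactness assumption. Theorem 4 combines it with the extremal shift method of [16].

## II. Preliminaries on the Communication Network

We write $|A|$ for Lebesgue measure, $\#A$ for cardinality, and $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm. The map $\operatorname{sat}_c$ is the projection onto $[-c,c]$. Signals are Borel measurable.

There are $N$ inverters and a set $\mathscr L$ of two leaders. The communication digraph has weights $a_{ij}\ge0$, Laplacian $\mathcal L$ and pinning gains $g_{il}\ge0$. Put
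$$\Phi=\mathcal L+\operatorname{diag}\Big(\sum_{l\in\mathscr L}g_{il}\Big).$$

**Assumption 1.** Every inverter is reachable from a leader.

Write $\Phi=D(I-W)$, where $D$ is the diagonal of $\Phi$. Then $W$ is substochastic, and by Assumption 1 every row leads to a row with sum less than one. Hence $\Phi^{-1}=\sum_{n\ge0}W^nD^{-1}$ exists and is entrywise nonnegative.

## III. Cooperative Control of AC Microgrids

The droop laws of inverter $i$ are
$$\omega_i=\omega_{n_i}-m_{P_i}P_i,\qquad v_{odi}=V_{n_i}-n_{Q_i}Q_i. \tag{1}$$
The two secondary loops have the same form, so we treat them together.

- For frequency, the setpoint is $x_i=\omega_{n_i}$ and the *leader terms* are $x_{il}=\omega_l+m_{P_i}P_i$.
- For voltage, they are $x_i=V_{n_i}$ and $x_{il}=v_l+n_{Q_i}Q_i$.

Here $\omega_l$ and $v_l$ are the references. The nominal protocol of [1], [2] is $\dot x_i=\xi_i$, where
$$\xi_i=c_i\Big(\sum_j a_{ij}(x_j-x_i)+\sum_{l\in\mathscr L}g_{il}(x_{il}-x_i)\Big),\qquad c_i>0. \tag{2}$$
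The containment error is
$$e=x-x^*,\qquad x^*=\Phi^{-1}\Big(\sum_{l}g_{il}x_{il}\Big)_{i=1}^N, \tag{3}$$
so that $\xi=-\operatorname{diag}(c_i)\Phi e$.

The leader terms may be any locally bounded signals that depend causally and measurably on the setpoints through the electrical network. The stability analysis in [1] treats them as constants. We say explicitly when we need them to be constant or convergent.

## IV. Problem Formulation

We place a limiter $\sigma$ between the injection point and the integrator:
$$\dot x_i=\sigma(u_i+\mu_i),\qquad u_i(t)\in\mathcal U\subset[-U,U]. \tag{4}$$
As in [1], only the input channels are attacked. The limiter has no memory or key, and the attacker knows it.

**Assumption 2.** The nonempty set $\mathcal U$ is finite or countable. The limiter satisfies $|\sigma|\le\bar\sigma$ and has finitely many discontinuities in each bounded interval.

**Definition 1.** The *margin* of $(\sigma,\mathcal U)$ is
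$$r^*=\min\Big\{\inf_{m\in\mathbb R}\sup_{a\in\mathcal U}\sigma(a+m),\ \inf_{m\in\mathbb R}\sup_{a\in\mathcal U}\big(-\sigma(a+m)\big)\Big\}. \tag{5}$$

**Remark 1.** A positive margin forces $\sigma$ to take both signs in every closed interval of length $2U$. No monotone limiter does so. The following $2U$-periodic limiters have positive margins.

| Limiter | $\sigma(v)$ on $[-U,U)$ | Commands | $r^*$ |
|---|---|---|---|
| Wrap-around | $v$ | $0,\ \pm2U/3$ | $U/3$ |
| Sign bit after wrap-around | $\bar\sigma$ if $v\ge0$, otherwise $-\bar\sigma$ | $\pm U/2$ | $\bar\sigma$ |
| Sinusoid | $\bar\sigma\sin(\pi v/U)$ | $0,\ \pm2U/3$ | $\bar\sigma/2$ |

**Definition 2.** A *strategy* determines $u(t)$ from a random seed and the setpoints and leader terms on $[0,t]$. It is *well posed* if, for every seed, initial state and attack signal, the closed loop has exactly one solution on each interval $[0,T]$. The solution and the command must depend measurably on the seed and the attack.

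Our seed consists of Poisson clocks. Let $\mathcal H_t$ be the history generated by all their ticks up to time $t$ and by the attacker's private randomness, which is independent of the clocks.

**Definition 3.** An attack is *admissible* if there are $\mathcal H_t$-stopping times $0=S_0\le S_1\le\cdots$, with $S_j\to\infty$, such that $\mu=\mu^j$ on $[S_j,S_{j+1})$. Each *plan* $\mu^j$ is a signal on $[0,\infty)$ that is jointly measurable in time and $\mathcal H_{S_j}$.

Every signal fixed in advance is admissible, including those of [1] and signals that are not locally integrable. An attacker who sees all states and commands with any delay $\delta>0$ is also admissible: take $S_j=j\delta$. Some limit on reaction is needed, since $\mu=-u$ disconnects any controller. For strategies with other seeds, our impossibility results use only signals fixed in advance.

**Problem 1 (Bounded-command defense).** For constant leader terms, find a well-posed strategy and a number $B$ such that
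$$\limsup_{t\to\infty}\|e(t)\|_\infty\le B$$
almost surely, for every initial state and every admissible attack.

**Problem 2 (Exact bounded-command defense).** Solve Problem 1 with $B=0$.

## V. Fully Distributed Defense Strategy Design and Stability Analysis

### A. A randomized ladder of trials

The basic module acts on a time slot of length $h$. It tries to keep a continuous monitored signal $y$ from rising more than a budget $b>0$ above its initial value.

Fix a list $a^{(0)},a^{(1)},\dots$ in which every command occurs infinitely often. Let $\mathcal P_0$ be a Poisson process of rate $1/h$ on the slot. Obtain $\mathcal P_n$ from $\mathcal P_{n-1}$ by adding an independent Poisson process of rate $2^{n-1}/h$. Thus $\mathcal P_n$ has rate $2^n/h$. We discard the null set of seeds for which some $\mathcal P_n$ is infinite.

The points of $\mathcal P_n$ divide the slot into *cells of level $n$*, written $C=[\alpha_C,\beta_C)$. For $n\ge1$, each lies in a parent cell $C'$ of level $n-1$. The $p$th cell from the left at level $n$ receives the budget
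$$b_C=\frac{b}{2^{n+1}p(p+1)},\qquad\text{so that}\qquad\sum_Cb_C\le b .$$

Each cell has a possibly empty *trial* $[s_C,q_C)$, during which the command is $a^{(n)}$. The trial starts once the parent's trial has ended:
$$s_C=\alpha_C\ \ (n=0),\qquad s_C=\min\{\beta_C,\max\{\alpha_C,q_{C'}\}\}\ \ (n\ge1). \tag{6}$$
Its end $q_C\in[s_C,\beta_C]$ satisfies
$$y(t)-y(s_C)\le b_C\ \text{ on }[s_C,q_C],\quad\text{with equality at }t=q_C\text{ if }q_C<\beta_C. \tag{7}$$
A family of times satisfying (6) and (7) is a *run*. The *first-hit run* takes the smallest possible $q_C$ in each cell, level by level.

In words, the controller climbs one level when a trial exhausts its budget, and a tick of $\mathcal P_n$ returns it to level $n$ or lower. The rule uses only past values of $y$ and past ticks.

Let $R_n$ be the union of the intervals $[q_C,\beta_C)$ over the cells of level $n$. By (6), $[s_C,\beta_C)=C\cap R_{n-1}$ for $n\ge1$. Hence the sets $R_n$ decrease and the trials are disjoint. The times in no trial form $R_\infty=\bigcap_nR_n$. There the command is $a^{(0)}$.

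The budgets control $y$ during trials. An attacker can therefore succeed only by making $R_\infty$ have positive measure. The next lemma excludes this.

**Lemma 1 (Covering).** Let $\phi_a$, $a\in\mathcal U$, be bounded Borel functions with $\inf_a\phi_a(m)<0$ for every attack value $m$. Let $\mu$ be admissible. Almost surely, the following holds simultaneously for all Lipschitz signals $y$ and all runs on $y$. If
$$\dot y(t)\le\phi_{a^{(n)}}(\mu(t))\quad\text{a.e. on every trial of level }n,\ \text{for all }n, \tag{8}$$
then $|R_\infty|=0$, and $y$ exceeds its initial value by at most $b$ throughout the slot.

*Proof:* See Appendix A. ∎

### B. The defense strategy

Suppose $r^*>0$ and choose $0<r<r^*$. Let $\psi:[0,\infty)\to(0,\infty)$ be nonincreasing and Lipschitz with constant $r/4$, and let $\psi_\infty$ be its limit. Define slots by
$$t_0=0,\qquad h_k=\frac{\psi(t_k)}{4\bar\sigma},\qquad t_{k+1}=t_k+h_k .$$
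Inverter $i$ integrates the nominal protocol internally:
$$\dot z_i=\operatorname{sat}_{r/2}(\xi_i),\qquad z_i(0)=x_i(0). \tag{9}$$
On slot $k$ it applies the first-hit run, with fresh clocks, for
$$y=\varsigma_{ik}x_i+rt,\qquad \varsigma_{ik}=\operatorname{sgn}\big(x_i(t_k)-z_i(t_k)\big),\qquad b=\frac{rh_k}{4}, \tag{10}$$
where $\operatorname{sgn}0=1$. The inverter needs only $\xi_i$, its own setpoint and the constants of its own limiter.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $r^*>0$, and let each inverter read its setpoint exactly and without delay. The strategy (9), (10) is well posed. For every initial state and every admissible attack, the following hold almost surely.

(a) $|x_i(t)-z_i(t)|\le\psi(t)$ for all $i$ and all $t\ge0$.

(b) If the leader terms converge, then
$$\limsup_{t\to\infty}\|e(t)\|_\infty\le\big(1+\|\Phi\|_\infty\|\Phi^{-1}\|_\infty\big)\psi_\infty .$$

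In particular, choosing $\psi_\infty=0$ solves Problem 2 for both the frequency and the voltage loop.

*Proof:* See Appendix B. ∎

**Remark 2.** Part (a) does not depend on a model of the electrical network. It reduces the attack to a setpoint perturbation of size at most $\psi(t)$ in the attack-free, rate-limited loop. Stability of that nominal loop with power flow is a separate question, which we do not study. The bound $|\dot x_i|\le\bar\sigma$ holds for every attack and excludes the unbounded setpoint rates discussed in [1, Remark 1].

### C. Necessity and switching cost

**Theorem 2.** Let Assumptions 1 and 2 hold. A well-posed strategy, even a centralized one, fails to solve Problem 1 in each of the following cases.

(i) The margin satisfies $r^*\le0$.

(ii) The strategy is deterministic.

(iii) There is an inverter whose command almost surely has a left limit at every positive time, for every initial state and attack signal.

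(iv) There are an inverter and a delay $\tau>0$ such that its command at each time $t$ depends only on the seed and the setpoints up to time $\max\{t-\tau,0\}$.

In (ii)–(iv), failure occurs for a signal fixed in advance with $|\mu_i(t)|\le U(1+t)^2$.

*Proof:* See Appendix C. ∎

Theorems 1 and 2 show that **Problems 1 and 2 are each solvable if and only if $r^*>0$**. Case (iii) covers continuous commands and commands that always switch finitely often. Accumulating switches must therefore be allowed for some attacks. They do not occur for regular attacks under the following condition.

**Theorem 3.** In the setting of Theorem 1, let $\mathcal U$ have $K$ elements, listed cyclically. Suppose there is $d>0$ such that, for every $m$ and each sign $\varsigma$, some command $a$ satisfies
$$\varsigma\,\sigma(a+m')\le-r\qquad\text{whenever }|m'-m|\le d. \tag{11}$$

(a) If $\mu_i$ has finite one-sided limits everywhere, then $u_i$ switches finitely often on bounded intervals.

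(b) If $\mu_i$ is Lipschitz on slot $k$ with a deterministic constant $\nu$, the expected number of switches in that slot is at most $2^{K+4}(1+\nu h_k/d)$.

*Proof:* See Appendix D. ∎

**Remark 3.** Condition (11) holds for every uniformly continuous limiter, because $r<r^*$. It also holds for wrap-around with commands $\pm U/4,\pm3U/4$, taking $r=U/4$ and $d=U/10$.

Linear dependence on $\nu$ is unavoidable if the setpoint is to move at a fixed speed. Consider a $2U$-periodic limiter of zero mean and the attack $\mu=\nu t$. A constant command moves the setpoint by at most $2U\bar\sigma/\nu$, however long it is held. Bounded amplitude is thus paid for in switching rate.

### D. General nonlinear plants

Consider
$$\dot x=f(x,u,\mu),\qquad x(0)=x_0, \tag{12}$$
where $x$ is a vector, and $u$ and $\mu$ take values in Borel subsets of Euclidean spaces. An *informed controller* $\Gamma$ maps attack signals to command signals so that attacks agreeing a.e. on $[0,t]$ produce commands agreeing a.e. on $[0,t]$. It may use the current attack value.

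**Theorem 4.** Let $f$ be known, Borel, bounded, uniformly Lipschitz in $x$ and continuous in $u$. Fix $x_0$, an informed controller $\Gamma$, a horizon $T<\infty$ and $\varepsilon>0$. There is a ladder feedback, observing only $x$, with the following property. For every attack signal fixed in advance, almost surely:

(a) the closed loop has a solution on $[0,T]$;

(b) every solution stays within $\varepsilon$ of a trajectory that $\Gamma$ produces under some piecewise constant attack.

Here a solution is a Lipschitz path, together with a run on each slot, that satisfies (12) a.e. Uniqueness is not asserted.

*Proof:* See Appendix E. ∎

Thus any state constraint that $\Gamma$ enforces against all attacks can be enforced within $\varepsilon$ without measuring the attack. No saddle-point (Isaacs) condition on $f$ is required.

## VI. Case Studies

These cases are evaluated analytically. No simulation or hardware experiment is reported.

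### A. The four-inverter system

The communication graph in [1] is a four-cycle with unit weights, pinned at inverters 1 and 3. Here $\|\Phi\|_\infty=5$ and $\Phi^{-1}\mathbf 1=(2,2.5,2,2.5)^T$. For convergent leader terms, Theorem 1 gives the ultimate bound $13.5\,\psi_\infty$ under every admissible attack.

The largest test attack in [1] is $e^{0.45t}+1.7$. It is about $8\times10^3$ at $20$ s and would exceed $5\times10^{11}$ at $60$ s. Without a limiter, the command must match these values on average. With wrap-around, four fixed command values suffice for all time. Since the test attacks are piecewise continuous, the switches are locally finite, although the bound on their rate grows exponentially.

### B. Attacks that reverse the control direction

Let $\dot x=\mu u$ with $u,\mu\in\{-1,1\}$ and $x(0)=0$. The informed controller $u=\mu$ gives $x(t)=t$. By Theorem 4, one randomized feedback gives $x(T)\ge T-\varepsilon$ almost surely for every measurable $\mu$ fixed in advance. This includes signals that take both signs on sets of positive measure in every interval.

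## VII. Conclusion

For constant leader terms, bounded commands can defend the secondary loops against all admissible input attacks exactly when the limiter has a positive margin. Wrap-around provides such a margin with one-bit commands, and the defense then achieves exact containment with no bound on the attack. It needs randomization and undelayed feedback, and its switching times must be allowed to accumulate. Any implementation with delay or a limited switching rate must therefore restrict the attack class.

## Appendix A: Proof of Lemma 1

Rescale the slot to $[0,1)$, so that $\mathcal P_n$ has rate $2^n$.

*Step 1: Good starting times.* For a plan $\mu^j$, a command $a$ and an integer $l\ge1$, put
$$G_{j,a,l}=\Big\{s\in[0,1):\int_s^t\phi_a(\mu^j(\theta))\,d\theta\le0\ \text{ for all }t\in[s,s+1/l]\Big\}.$$
Almost every $s$ is a Lebesgue point of all the countably many functions $\phi_a\circ\mu^j$. One of them is negative at $s$. Hence $\bigcup_{a,l}G_{j,a,l}$ has full measure in the slot, for each $j$.

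*Step 2: Two laws of large numbers.* Fix $G=G_{j,a,l}$, a closed interval $J\subset(0,1)$ with rational endpoints, and a rational $c\in(0,\min J)$. On the event $\{S_j\le c\}$, the set $G$ is determined by $\mathcal H_c$, while the ticks after $c$ are independent of $\mathcal H_c$. Condition on $\mathcal H_c$.

Let $A_n$ be the set of $t\in J$ such that $\mathcal P_n\cap(t-2^{-n},t]$ is nonempty and its last point lies in $G$. For large $n$,
$$\mathbb E|A_n|=\int_0^1e^{-s}\,|G\cap(J-2^{-n}s)|\,ds\longrightarrow(1-e^{-1})|G\cap J| .$$
The events $\{t\in A_n\}$ and $\{t'\in A_n\}$ are independent when $|t-t'|>2^{-n}$. Hence $\operatorname{Var}|A_n|\le2^{1-n}$. The variable $2^{-n}\#(\mathcal P_{n-1}\cap J)$ has mean $|J|/2$ and variance at most $2^{-n-1}$. Chebyshev's inequality and the Borel–Cantelli lemma give
$$|A_n|\to(1-e^{-1})|G\cap J|,\qquad 2^{-n}\#(\mathcal P_{n-1}\cap J)\to\tfrac12|J| \tag{13}$$
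almost surely.

There are countably many choices of $(j,a,l,J,c)$. Outside one null set, (13) therefore holds whenever $\min J>S_j$. This null set does not depend on $y$ or on the run. The rest of the proof is deterministic.

*Step 3: A fixed fraction is covered.* Take any $y$ and any run satisfying (8). Suppose $J\subset(S_j,S_{j+1})$. Let $n$ be large, with $a^{(n)}=a$, $2^{-n}\le1/l$ and $\min J-2^{-n}>S_j$.

Let $t\in A_n\cap R_n$, and let $C$ be its cell of level $n$. Then $\alpha_C\in G$ and
$$t-2^{-n}<\alpha_C\le s_C\le q_C\le t<\beta_C .$$
By (7), $y(q_C)-y(s_C)=b_C>0$. If $s_C=\alpha_C$, then (8) and the definition of $G$ would make this difference nonpositive. So $s_C=q_{C'}$, and
$$t\in[q_{C'},\,q_{C'}+2^{-n}).$$
The parent $C'$ meets $J$, and at most $\#(\mathcal P_{n-1}\cap J)+1$ cells of level $n-1$ do so. Thus
$$|J\setminus R_\infty|\ge|A_n\setminus R_n|\ge|A_n|-2^{-n}\big(\#(\mathcal P_{n-1}\cap J)+1\big).$$
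Let $n\to\infty$ along the levels with command $a$. By (13),
$$|J\setminus R_\infty|\ge(1-e^{-1})|G\cap J|-\tfrac12|J|. \tag{14}$$

*Step 4: Conclusion.* Suppose $|R_\infty|>0$. By Step 1, some set $R_\infty\cap G_{j,a,l}\cap(S_j,S_{j+1})$ has positive measure. By the Lebesgue density theorem, it fills more than $95\%$ of some rational interval $J\subset(S_j,S_{j+1})\cap(0,1)$. The left side of (14) is then less than $0.05|J|$, and the right side exceeds $0.1|J|$. This contradiction proves $|R_\infty|=0$.

Since $y$ is Lipschitz and the trials are disjoint and cover almost all of the slot, (7) gives
$$y(t)-y(0)=\sum_C\int_{[s_C,q_C)\cap[0,t]}\dot y\ \le\ \sum_Cb_C\le b .\qquad∎$$

## Appendix B: Proof of Theorem 1

*Well-posedness.* Since $\psi$ is continuous and positive, $t_k\to\infty$. Suppose the solution is determined up to $t_k$. Fix an inverter, drop its index, and put
$$\phi_a(m)=\varsigma_k\,\sigma(a+m)+r .$$
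In any solution, on a trial of level $n$,
$$y(t)-y(s_C)=\int_{s_C}^t\phi_{a^{(n)}}(\mu(\theta))\,d\theta .$$
Hence $q_C$ must be the first time in $[s_C,\beta_C]$ at which this integral equals $b_C$, or $\beta_C$ if there is none. With (6), induction on $n$ determines every trial from $\mu$, $\varsigma_k$ and the clocks. This determines the command and the setpoint.

Conversely, define the trials by this recursion and integrate (4). The resulting path has exactly these trials as its first-hit run, so it is a solution. The same argument applies on any initial part of the slot. All these hitting times are measurable in the seed and the attack. Finally, (9) determines $z$ from the setpoints, and induction on $k$ completes the argument.

*Part (a).* Because $r<r^*$, we have $\inf_a\phi_a(m)<0$ for every $m$ and either sign. Apply Lemma 1 to both signs, all inverters and all slots.

Put $\tilde x=x-z$ and $\psi_k=\psi(t_k)$. Since $|\dot z|\le r/2\le\bar\sigma/2$, on slot $k$ we obtain
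$$-\tfrac38\psi_k=-\tfrac32\bar\sigma h_k\ \le\ \varsigma_k\tilde x(t)\ \le\ |\tilde x(t_k)|-\tfrac r2(t-t_k)+\tfrac r4h_k . \tag{15}$$
On the same slot, $\psi(t)\ge\psi_k-rh_k/4\ge\frac{15}{16}\psi_k$.

Assume $|\tilde x(t_k)|\le\psi_k/2$, which holds for $k=0$. Then (15) gives $|\tilde x(t)|\le\frac9{16}\psi_k\le\psi(t)$ throughout the slot. At its end,
$$|\tilde x(t_{k+1})|\le\max\big\{\tfrac38\psi_k,\ \tfrac12\psi_k-\tfrac r4h_k\big\}\le\tfrac12\psi_{k+1}.$$
Induction proves (a).

*Part (b).* Let $x^*_\infty=\lim x^*(t)$, $\zeta=z-x^*_\infty$ and $w=\Phi^{-1}\mathbf 1$. The entries of $w$ are positive, and $\|w\|_\infty=\|\Phi^{-1}\|_\infty$. Consider the Lyapunov function
$$E=\max_i|\zeta_i|/w_i .$$
Fix $\delta>0$. By (a), $\|e-\zeta\|_\infty\le\psi_\infty+\delta$ for large $t$.

Suppose the maximum is attained at $i$ with $\zeta_i=Ew_i$. The negative case is symmetric. The off-diagonal entries of $\Phi$ are nonpositive, so $(\Phi\zeta)_i\ge E(\Phi w)_i=E$. If $E\ge\|\Phi\|_\infty(\psi_\infty+\delta)+\delta$, it follows that $\xi_i\le-c_i\delta$. At almost every such large time,
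$$\dot E\le-\min_i\frac{\min\{r/2,\ c_i\delta\}}{w_i}<0 .$$
Since $\delta$ is arbitrary, $\limsup E\le\|\Phi\|_\infty\psi_\infty$. Now use $\|e\|_\infty\le\|w\|_\infty E+\|e-\zeta\|_\infty$. ∎

## Appendix C: Proof of Theorem 2

*Case (i).* Suppose the first term in (5) is nonpositive. The other case is symmetric. Choose $m_k$ with $\sup_a\sigma(a+m_k)\le2^{-k}$, and set $\mu_1=m_k$ on $[k,k+1)$. Then $x_1(t)\le x_1(0)+2$ for all $t$. A sufficiently low initial value violates any proposed bound $B$.

For the other cases, label the inverter concerned as inverter 1. We find a function $\chi$, independent of the initial state, such that every initial state admits an attack signal with
$$\mathbb E\sup_{t\ge0}|x_1(t)-x_1(0)-\chi(t)|\le15\bar\sigma . \tag{16}$$
The supremum is then at most $15\bar\sigma$ with positive probability. If Problem 1 were solved, every value of $x_1(0)$ would satisfy
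$$\limsup_{t\to\infty}|x_1(0)+\chi(t)-x_1^*|\le B+15\bar\sigma .$$
This cannot hold for two values more than $2(B+15\bar\sigma)$ apart.

*Case (ii).* Take $\chi(t)=\sigma(0)t$. Let $u^0$ be the command that the strategy assigns to the path $x(0)+\chi(t)\mathbf 1$. Under the attack $\mu=-u^0$, that path is the solution.

For (iii) and (iv), only inverter 1 is attacked. Put
$$p_k=(k+1)^{-2},\quad M_k=\frac U{p_k},\quad \kappa_k=\frac1{M_k}\int_0^{M_k}\sigma,\quad \chi(t)=\int_0^t\kappa_{\lfloor s\rfloor}\,ds .$$
A shift by $|a|\le U$ changes the integral of $\sigma$ by at most $2\bar\sigma U$. Hence
$$\Big|\frac1{M_k}\int_0^{M_k}\sigma(a+m)\,dm-\kappa_k\Big|\le2\bar\sigma p_k . \tag{17}$$
On $[k,k+1)$ the attack will take values in $[0,M_k]$, which gives the stated envelope.

*Case (iii).* Suppose the attack has been defined before time $k$. Let $\sigma^+(v)$ and $\sigma^-(v)$ be the supremum and infimum of $\sigma$ on $(v-\eta,v+\eta)$. By Assumption 2 and dominated convergence, we can choose $\eta>0$ so that
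$$\int_{-U}^{M_k+U}(\sigma^+-\sigma^-)\le\bar\sigma U .$$
Then (17) holds for $\sigma^\pm$ with $3\bar\sigma p_k$ on the right.

We divide $[k,k+1)$ into stages with deterministic endpoints, starting at $\tau_1=k$. In stage $j$, the attack sweeps $[0,M_k)$ linearly and periodically, with period $\epsilon_j=2^{-j}p_k$. With this sweep continued, let $O_j(t)$ be the event that the essential oscillation of $u_1$ on $(\tau_j,t)$ exceeds $\eta$.

The probability of $O_j(t)$ is nondecreasing and left-continuous in $t$. Let $\tau_j'$ be the largest $t\in[\tau_j,k+1]$ at which it is at most $p_k$. End the stage at
$$\tau_{j+1}=\min\{\tau_j'+\epsilon_j,\ k+1\}.$$
If $\tau_{j+1}<k+1$, then $\mathbb P(O_j(\tau_{j+1}))>p_k$. By well-posedness and causality, later choices of the attack do not change this probability.

Suppose there were infinitely many stages. Then $\tau_j\uparrow\tau_\infty\le k+1$, and we extend the attack by zero after $\tau_\infty$. By the reverse Fatou lemma, infinitely many of the events $O_j(\tau_{j+1})$ occur with probability at least $p_k$. On that event $u_1$ has no left limit at $\tau_\infty$, contrary to (iii). So finitely many stages reach $k+1$.

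Put
$$D_j=\sup_{\tau_j\le t\le\tau_{j+1}}\Big|\int_{\tau_j}^t(\dot x_1-\kappa_k)\Big| .$$
Outside $O_j(\tau_j')$, the command is within $\eta/2$ of a constant a.e. on $(\tau_j,\tau_j')$. Complete sweeps in that interval then contribute at most $3\bar\sigma p_k$ per unit time. The remaining time is at most $2\epsilon_j$. On $O_j(\tau_j')$, use $|\dot x_1-\kappa_k|\le2\bar\sigma$. Together these give
$$\mathbb ED_j\le5\bar\sigma p_k(\tau_{j+1}-\tau_j)+4\bar\sigma\epsilon_j .$$
The sum over $j$ is at most $9\bar\sigma p_k$. Since $9\sum_kp_k<15$, (16) follows.

*Case (iv).* Choose an integer $Q\ge1/\tau$. Split $[k,k+1)$ into $Q$ equal windows, and each window into $p_k^{-2}$ equal pieces. On each piece let $\mu_1$ be an independent constant, uniform on $[0,M_k]$.

Given the seed and the attack before a window, the command $u_1$ on that window is fixed. The increments of $x_1$ over its pieces are then independent, and each is bounded by $\bar\sigma p_k^2/Q$. The expected maximal deviation from $\chi$ within the window has three contributions:

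- the bias, at most $2\bar\sigma p_k/Q$ by (17);
- the centered partial sums, at most $2\bar\sigma p_k/Q$ by Doob's $L^2$ inequality;
- one incomplete piece, at most $2\bar\sigma p_k/Q$.

Summing over all windows gives (16) with the expectation also taken over the attack. By Fubini's theorem, some realization of the attack satisfies (16). ∎

## Appendix D: Proof of Theorem 3

Use the functions $\phi_a$ of Appendix B. Call a half-open interval *calm* if one command $a$ satisfies $\phi_a(\mu)\le0$ a.e. on it.

We claim that a cell of level $n$ consisting of $j$ consecutive calm intervals is disjoint from $R_{n+jK-1}$. One of the levels $n,\dots,n+K-1$ uses the command of the first calm interval. A trial at that level which starts in this interval cannot exhaust its budget there. So the interval is completely covered, and no higher trial starts in it. The same argument covers the second interval within the next $K$ levels, and so on.

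*Part (a).* A function with finite one-sided limits has oscillation at most $d$ on the interior of each interval of some finite partition of the slot. These intervals are calm by (11). By the claim, only finitely many levels are used, and each has finitely many cells.

*Part (b).* Put $h=h_k$ and $\Delta=d/\nu$, with $\Delta=\infty$ if $\nu=0$. Every subinterval of the slot of length at most $\Delta$ is calm. A nonempty trial of level $n+K$ must therefore lie in a cell of level $n$ longer than $\Delta$.

Count the corresponding cells of level $n+K$ by their left endpoints. The start of the slot contributes at most $e^{-2^n\Delta/h}$ in expectation. Any other such endpoint is a point of $\mathcal P_{n+K}$ adjacent to an open interval of length $\Delta/2$ in the slot that contains no point of $\mathcal P_n$. By the Mecke formula for Poisson processes, the expected number of these points is at most $2^{n+K+1}e^{-2^n\Delta/(2h)}$.

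Levels $0,\dots,K-1$ contain at most $2^{K+1}$ cells in expectation. Also $\sum_{n\ge0}2^ne^{-2^n\theta}\le2/\theta$ for $\theta>0$. The expected number of nonempty trials, which bounds the number of switches, is thus at most
$$2^{K+1}+2^{K+2}\sum_{n\ge0}2^ne^{-2^n\Delta/(2h)}\le2^{K+4}(1+h/\Delta).\qquad∎$$

## Appendix E: Proof of Theorem 4

In this appendix, $|\cdot|$ applied to a vector is the Euclidean norm. Let $|f|\le\bar f$, and let $\lambda$ be the Lipschitz constant in $x$. The ladder uses a countable dense set of commands. By continuity in $u$, this does not change any infimum below. Divide $[0,T]$ into equal slots of length $h\le1$.

*The feedback.* The controller simulates a trajectory $z$ of $\Gamma$, with $z(0)=x_0$, under a fictitious attack. At the start $t_k$ of a slot, put $p_k=x(t_k)-z(t_k)$. By a fixed rounding rule, choose rational vectors $\hat p$ and $\hat x$ within $h$ of $p_k$ and $x(t_k)$. Define
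$$H=\sup_m\inf_a\langle\hat p,f(\hat x,a,m)\rangle .$$
Choose $\hat m$ at which the inner infimum is at least $H-h$. Extend the fictitious attack by $\hat m$ on the slot, and extend $z$ using $\Gamma$. This is consistent because $\Gamma$ is causal.

Put $c=\lambda(2\bar fT+1)(\bar f+1)$. Apply the ladder to the real plant with
$$y=\langle\hat p,x\rangle-\big(H+(c+1)h\big)t,\qquad b=h^2 .$$
We have $|\hat p|\le2\bar fT+1$ and $|x(t)-\hat x|\le(\bar f+1)h$. Therefore (8) holds with
$$\phi_a(m)=\langle\hat p,f(\hat x,a,m)\rangle-H-h,$$
and $\inf_a\phi_a(m)\le-h<0$. There are countably many pairs $(\hat p,\hat x)$. Outside one null set, Lemma 1 holds for all of them on every slot.

*Part (a).* Suppose a solution is given up to $t_k$. Truncate the ladder at level $n$, using $a^{(0)}$ on $R_n$. The first-hit rule then switches finitely often and gives a solution $x^{(n)}$ on the slot.

These paths are $\bar f$-Lipschitz. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence converges uniformly to a path $x$, while the times $q_C$ converge for every cell. Conditions (6) and (7) pass to the limit, so the limiting times form a run.

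On a compact subinterval of the interior of a limiting trial, the approximating commands eventually equal the command of that trial. Hence $x$ satisfies (12) a.e. on every trial, and (8) holds. By Lemma 1 the trials cover almost all of the slot. Since $x$ is Lipschitz, it is a solution. Induction over the slots proves (a).

*Part (b).* For any solution, Lemma 1 gives
$$\langle\hat p,\,x(t_{k+1})-x(t_k)\rangle\le Hh+(c+2)h^2 .$$
On the slot, $|z(t)-\hat x|\le|p_k|+(\bar f+1)h$. Whatever command $\Gamma$ uses, the choice of $\hat m$ gives
$$\langle\hat p,\,z(t_{k+1})-z(t_k)\rangle\ge Hh-(c+1)h^2-\lambda|\hat p|\,|p_k|\,h .$$
Subtract these inequalities, and use $|\hat p-p_k|\le h$ and $|p_{k+1}-p_k|\le2\bar fh$. This yields
$$|p_{k+1}|^2\le(1+2\lambda h)|p_k|^2+c'h^2,$$
where $c'$ depends only on $\bar f$, $\lambda$ and $T$. Since $p_0=0$,
$$\max_{0\le t\le T}|x(t)-z(t)|\le\big(c'Te^{2\lambda T}h\big)^{1/2}+2\bar fh .$$
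The right side does not depend on the attack and is less than $\varepsilon$ for small $h$. ∎
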